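\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[sf,bf,compact]{titlesec}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\truth}{f^\dagger}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\acq}{\mathrm{acq}}
\newcommand{\kr}{k_h^{\mathtt{r}}}

\title{A Short Proof of the Regret Bounds for\\ Bayesian Optimization on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Sanz-Alonso and Yang on the simple regret of Bayesian optimization with finite element Whittle--Mat\'ern kernels on a metric graph. The proof never compares discrete and continuous eigenpairs. It bounds the information gain by the inequalities of Sobolev and Hadamard, approximates the objective through a binomial series, and analyzes Thompson sampling only in the rounds where it behaves like an upper confidence bound rule. Beyond textbook facts, the only result quoted is Stahl's theorem on rational approximation, and it is needed only when the kernel is built from a rational approximant. The same argument covers the exact kernel, improves the exponents in the finite element bounds, and extends those bounds to lower smoothness.
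\end{abstract}

\section{Introduction}

This paper revisits the convergence theory of Bayesian optimization on networks. The task is to maximize a function on a compact metric graph from noisy evaluations, with a Gaussian process surrogate deciding where to evaluate next. Li, Sanz-Alonso and Yang \cite{LSY} studied this task for the upper confidence bound rule IGP-UCB and the Thompson sampling rule GP-TS, both equipped with Whittle--Mat\'ern kernels. Their main result, \cite[Theorem 3.4]{LSY}, bounds the simple regret when the kernel is discretized by finite elements and rational approximation, and when its smoothness differs from that of the objective.

Their proof has a spectral part and a probabilistic part. The spectral part compares each finite element eigenpair with an eigenpair of the differential operator. It uses Weyl's law, a uniform bound on the eigenfunctions, the spectral approximation theory of Galerkin methods, and a maximum norm estimate for the Galerkin projection. Such comparisons are delicate at multiple eigenvalues, which occur already on a circle. The probabilistic part bounds the cumulative regret of GP-TS. It separates saturated from unsaturated points, estimates the expected loss of each round, and sums these estimates with a martingale inequality.

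We replace these steps with three observations. First, the information gain is controlled by \emph{sums} of squared eigenfunctions, and the one-dimensional Sobolev inequality bounds these sums on every finite element space at once. Second, the objective can be approximated by writing it as the solution of a fractional equation and discretizing that equation. The norm of this approximant in the reproducing kernel Hilbert space (RKHS) can then be read off. Third, simple regret concerns only the best query, so every round in which the Thompson sample is unfavorable may be discarded.

\subsection{Related Work}

We know of no proof of \cite[Theorem 3.4]{LSY} other than the original one. The kernels come from \cite{BSW}, their discretization from \cite{AB,BKKS}, and the rational approximation from \cite{BK}.

The algorithms are due to Chowdhury and Gopalan \cite{CG}, building on \cite{SKKS}, and the correction for misspecification is due to Bogunovic and Krause \cite{BoK}. Our confidence band is theirs, obtained by the method of mixtures \cite{APS}, and our bound on the sum of posterior variances is the usual one \cite{APS,SKKS}. We include both proofs. That a Thompson sample is optimistic with constant probability is the basis of \cite{AG,AL}, and bounding simple regret through a few well-chosen rounds goes back at least to Bull \cite{Bull}. Recent convergence rates for GP-TS with Euclidean Mat\'ern kernels appear in \cite{WZWN}. We claim no priority for the device of counting favorable rounds.

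For the information gain, \cite{LSY} applies the truncation bound of \cite{VKP}. Xu \cite{Xu} combines truncation with the local Weyl law on manifolds. Janz, Akhavan and Tsybakov \cite{JAT} obtain rates without logarithms or bounded eigenfunctions from low-rank approximations of the kernel. Our determinant estimate is closer to the random design bound of \cite{SKF} and involves no truncation level. Bounding a spectral function by a Sobolev inequality is a classical idea; see \cite{Agmon}.

Finite element error estimates for fractional powers are well developed; see \cite{BP} for Euclidean domains and \cite{BKKS,BRS} for metric graphs. We need only a basic estimate of this kind. We derive it from the classical H\"older continuity of operator powers, which we prove in passing, and we reach the maximum norm by Bernstein's telescoping argument.

\subsection{Outline and Main Contributions}

\begin{itemize}
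\item Section \ref{sec:exact} describes the setting. Lemma \ref{lem:gain} bounds the information gain of the exact, finite element and rational kernels simultaneously. Theorem \ref{thm:exact} treats the exact kernel.
\item Section \ref{sec:fem} proves the main result, Theorem \ref{thm:fem}, which contains \cite[Theorem 3.4]{LSY}. Remark \ref{rem:misprint} explains a misprint in the original statement that has to be corrected.
\item Section \ref{sec:conclusions} discusses the scope of the argument.
\item Appendix \ref{app:regret} analyzes both algorithms in a single proof, and Appendix \ref{app:lemmas} proves the three lemmas of the main text. No result of \cite{LSY} is used.
\end{itemize}

\subsection{Notation}

Minimum and maximum are written $\wedge$ and $\vee$. The inner product of $L^2(\Gamma)$ is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ stands for its norm and for the induced operator norm. Constants implied by $\lesssim$ and $\asymp$ may depend on the graph, on the parameters $\kappa,\tau,\alpha,\beta$, and on the quasi-uniformity of the meshes. Constants in $O(\cdot)$ may depend also on $R$, $\delta$ and the Sobolev norm of the objective. No constant depends on the horizon $T$, the mesh size $h$ or the rational order $m$.

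\section{Bayesian Optimization with the Exact Kernel}\label{sec:exact}

\subsection{Problem Statement}

Let $\Gamma$ be a compact metric graph, that is, finitely many intervals $[0,L_e]$ glued at their endpoints, with shortest path distance $d$. Let $\truth:\Gamma\to\mathbb{R}$ be continuous. In round $t$ an algorithm selects $x_t\in\Gamma$ and receives $y_t=\truth(x_t)+\varepsilon_t$. The noise is $R$-sub-Gaussian: given everything up to and including the selection of $x_t$, the conditional mean of $e^{s\varepsilon_t}$ is at most $e^{s^2R^2/2}$ for all real $s$. The \emph{simple regret} is
\begin{equation}\label{eq:regret}
r_T:=\max_\Gamma\truth-\max_{t\le T}\truth(x_t).
\end{equation}
As in the theorems of \cite{LSY}, there is no initial design.

\subsection{The Algorithms}\label{ssec:algorithms}

Fix a continuous kernel $k$ with RKHS $\cH_k$, numbers $B,b\ge0$ and $\delta\in(0,1)$, and deterministic nonempty closed sets $D_t\subseteq\Gamma$. In round $t$, put $\lambda=1+2/t$ and
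\begin{align*}
\mu_{t-1}(x)&=\mathbf{k}(x)^\top(K_{t-1}+\lambda I)^{-1}(y_s)_{s<t},\\
k_{t-1}(x,x')&=k(x,x')-\mathbf{k}(x)^\top(K_{t-1}+\lambda I)^{-1}\mathbf{k}(x'),
\qquad \sigma_{t-1}^2(x)=k_{t-1}(x,x),
\end{align*}
where $K_n=[k(x_s,x_{s'})]_{s,s'\le n}$ and $\mathbf{k}(x)=(k(x,x_s))_{s<t}$. The query $x_t$ is a maximizer over $D_t$ of
\[
\acq_t=\begin{cases}
\mu_{t-1}+c_t\sigma_{t-1}&\text{(IGP-UCB)},\\
\text{a fresh sample from }\mathcal{GP}(\mu_{t-1},c_t^2k_{t-1})&\text{(GP-TS)}.
\end{cases}
\]
Here, with $\eta=\delta$ for IGP-UCB and $\eta=\delta/2$ for GP-TS,
\begin{equation}\label{eq:ct}
c_t=B+R\sqrt{2\bigl(\gamma_{t-1}+1+\log(1/\eta)\bigr)}+b\sqrt{(t-1)/\lambda},
\qquad
\gamma_{t-1}=\tfrac12\sup\log\det(I+\lambda^{-1}K_{t-1}).
\end{equation}
These are the parameters $\beta_t$ and $v_t$ of \cite{LSY}, since $t(\lambda-1)/2=1$. The supremum runs over all choices of points in $\Gamma$. By continuity, allowing repeated points does not change it.

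It is convenient to remove $\lambda$ from the information gain. Let
\[
G_n:=\sup\log\det(I+K_n),\qquad \overline{k}:=\max_xk(x,x)=e^{G_1}-1.
\]
Then $G_n$ is nondecreasing in $n$, and $1\le\lambda^{t-1}\le e^2$ gives
\begin{equation}\label{eq:gammaG}
2\gamma_{t-1}\le G_{t-1}\le2\gamma_{t-1}+2.
\end{equation}

\subsection{Whittle--Mat\'ern Kernels and Their Information Gain}

Let $H^1(\Gamma)$ consist of the continuous functions that are $H^1$ on each edge. For $\kappa>0$, set
\[
a(u,v)=\kappa^2\langle u,v\rangle+\langle u',v'\rangle,\qquad\|u\|_a^2=a(u,u).
\]
The self-adjoint operator of this form is $\cL u=\kappa^2u-u''$ with Kirchhoff vertex conditions. Its domain consists of edgewise $H^2$ functions, and its resolvent is compact \cite{BeK}. Its eigenpairs $(\lambda_i,\psi_i)$ satisfy $\lambda_i\ge\kappa^2$ and
\begin{equation}\label{eq:orth}
\langle\psi_i,\psi_j\rangle=\delta_{ij},\qquad a(\psi_i,\psi_j)=\lambda_i\delta_{ij}.
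\end{equation}
We write $\dot H^{2\beta}(\Gamma)$ for the domain of $\cL^\beta$, with norm $\|u\|_{\dot H^{2\beta}}=\|\cL^\beta u\|$. For $\tau>0$ and $\alpha>\frac14$, the Whittle--Mat\'ern kernel is
\begin{equation}\label{eq:exact}
k(x,x')=\tau^{-2}\sum_i\lambda_i^{-2\alpha}\psi_i(x)\psi_i(x').
\end{equation}
Its RKHS is $\dot H^{2\alpha}(\Gamma)$ with norm $\tau\|\cdot\|_{\dot H^{2\alpha}}$.

The next lemma asks only for the relations \eqref{eq:orth}, so it will apply unchanged to finite element eigenpairs. Its proof is in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:gain}
Let $\alpha>\frac14$. Let $(\psi_i)$ be any family in $H^1(\Gamma)$ satisfying \eqref{eq:orth}, either finite or with $\lambda_i\to\infty$, and let $0\le w_i\le W\lambda_i^{-2\alpha}$. Then $k(x,x')=\sum_iw_i\psi_i(x)\psi_i(x')$ converges uniformly, and
\[
\overline{k}\le C,\qquad G_n\le Cn^{1/(4\alpha)}\quad(n\ge1),
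\]
where $C$ depends only on $\Gamma,\kappa,\alpha,W$.
\end{lemma}

\subsection{Regret Bounds}

Both of our theorems are expressed through the rate
\begin{equation}\label{eq:rate}
\cR_T(B,b):=R\,T^{\frac1{4\alpha}-\frac12}+\Bigl(B+R\sqrt{\log(2/\delta)}\Bigr)T^{\frac1{8\alpha}-\frac12}+b\,T^{\frac1{8\alpha}}.
\end{equation}

\begin{theorem}\label{thm:exact}
Let $k$ be the kernel \eqref{eq:exact} with $\alpha>\frac12$, let $B>0$ satisfy $\|\truth\|_{\cH_k}\le B$, and set $b=0$. For IGP-UCB take $D_t=\Gamma$. For GP-TS take sets with $|D_t|\lesssim1+B^2t^4$ and $\max_xd(x,D_t)\lesssim(B^2t^4)^{-1}$. Then, for each $T\ge1$ and each algorithm, with probability at least $1-\delta$,
\[
r_T^{\UCB}\lesssim\cR_T(B,0),\qquad
r_T^{\TS}\lesssim\cR_T(B,0)\sqrt{\log(2+B^2T^4)}+\frac{1+B\log(2/\delta)}{T}.
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:abstract} with $f=\truth$, and bound $\overline{k}$ and $G_T$ by Lemma \ref{lem:gain}. We have $\|\truth\|_\infty\le B\overline{k}^{1/2}\lesssim B$. Also $\|\truth\|_a=\|\cL^{1/2}\truth\|\lesssim B$, so Cauchy--Schwarz along a shortest path gives $|\truth(x)-\truth(x')|\lesssim B\,d(x,x')^{1/2}$. The gaps in Theorem \ref{thm:abstract} therefore satisfy $\Delta_t\lesssim t^{-2}$ for GP-TS, and they vanish for IGP-UCB.
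\end{proof}

For fixed $\truth$, $R$ and $\delta$, the two bounds are $O(T^{(1-2\alpha)/(4\alpha)})$ and $O(T^{(1-2\alpha)/(4\alpha)}\sqrt{\log T})$. This recovers the rates of \cite[Theorem 2.4]{LSY} with fewer logarithms. The lower-order term of that theorem is printed with the exponent $\frac{1-4\alpha}{4\alpha}$. Its proof, like ours, yields $\frac{1-4\alpha}{8\alpha}$.

\section{Bayesian Optimization with Finite Element Kernels}\label{sec:fem}

\subsection{Finite Element Kernels}

\subsubsection{FEM Approximation}

Divide each edge into equal cells, and let $h\le\frac12$ be the largest cell length. As in \cite{LSY}, the mesh is quasi-uniform: all cells have length $\asymp h$. The set $Z_h$ of nodes thus has $N_h\asymp h^{-1}$ elements. Let $V_h\subset H^1(\Gamma)$ be the space of continuous functions that are affine on each cell, and define $\cL_h:V_h\to V_h$ by $\langle\cL_hu,v\rangle=a(u,v)$ for $u,v\in V_h$. By this definition, the orthonormal eigenpairs $(\lambda_{h,i},\psi_{h,i})$ of $\cL_h$ satisfy \eqref{eq:orth}.

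An affine function on a cell of length $\ell$ obeys $\int(v')^2\le12\ell^{-2}\int v^2$ and $\max v^2\le4\ell^{-1}\int v^2$. Hence
\begin{equation}\label{eq:inverse}
\kappa^2\le\lambda_{h,i}\lesssim h^{-2},\qquad\|v\|_\infty\lesssim h^{-1/2}\|v\|\quad(v\in V_h).
\end{equation}
We consider all kernels of the form
\begin{equation}\label{eq:femkernel}
k(x,x')=\sum_{i=1}^{N_h}w_i\,\psi_{h,i}(x)\psi_{h,i}(x'),\qquad\tfrac14\le\tau^2\lambda_{h,i}^{2\alpha}w_i\le4.
\end{equation}
Their RKHS is $V_h$, with $\|v\|_{\cH_k}^2=\sum_iw_i^{-1}\langle v,\psi_{h,i}\rangle^2\asymp\|\cL_h^\alpha v\|^2$. The finite element kernel $k_h$ of \cite{LSY} is the case $w_i=\tau^{-2}\lambda_{h,i}^{-2\alpha}$.

Let $P_h$ be the $L^2$-orthogonal projection onto $V_h$. The following lemma supplies the approximant of the objective and is proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:approx}
Let $\beta>\frac14$ and $\truth\in\dot H^{2\beta}(\Gamma)$. Then $\truth$ is continuous, and $f_h:=\cL_h^{-\beta}P_h\cL^\beta\truth$ satisfies
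\[
\|\cL_h^\alpha f_h\|\lesssim h^{(2\beta-2\alpha)\wedge0}\|\truth\|_{\dot H^{2\beta}},\qquad
\|\truth-f_h\|_\infty\lesssim h^{(2\beta-\frac12)\wedge\frac32}\|\truth\|_{\dot H^{2\beta}}.
\]
\end{lemma}

\subsubsection{Rational Approximation}

For $\alpha\notin\mathbb{N}$, put $m_\alpha=1\vee\lfloor\alpha\rfloor$ and $\nu=|\alpha-m_\alpha|\in(0,1)$. Let $\widehat s_I$ be the best uniform approximation of $z^\nu$ on an interval $I$ by a rational function whose numerator and denominator have degrees at most $m$ and $m+1$. With the eigenvalues in increasing order, write $\Lambda=\lambda_{h,N_h}$ and $J_h=[\Lambda^{-1},\lambda_{h,1}^{-1}]$. The rational kernel $\kr$ of \cite{BK,LSY} has the weights
\[
w_i=\tau^{-2}s_h(\lambda_{h,i}^{-1})^2,\qquad
s_h(z)=\begin{cases}
z^{m_\alpha}\,\widehat s_{J_h}(z),&\alpha>1,\\
z\,\Lambda^\nu\,\widehat s_{[0,1]}\bigl(1/(\Lambda z)\bigr),&\alpha<1.
\end{cases}
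\]
We need only that these weights have the right size, which is checked in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:rational}
There is a constant $C_1$ such that $\kr$ has the form \eqref{eq:femkernel} whenever
\begin{equation}\label{eq:order}
\pi\sqrt{|\alpha-m_\alpha|m}\ge C_1(1\vee\alpha)\log(1/h).
\end{equation}
\end{lemma}

\subsection{Regret Bounds}

We now take $D_t=Z_h$. With $k=k_h$ or $k=\kr$, the algorithms of Subsection \ref{ssec:algorithms} are then Algorithms 3.1 and 3.2 of \cite{LSY}. That paper measures regret against the best node, which gives a quantity no larger than \eqref{eq:regret}.

\begin{theorem}\label{thm:fem}
Let $\alpha,\beta>\frac14$ and $\truth\in\dot H^{2\beta}(\Gamma)$. Let $k$ be any kernel of the form \eqref{eq:femkernel}, such as $k_h$, or $\kr$ under \eqref{eq:order}. There is a constant $C_0\asymp1$ such that, if
\begin{equation}\label{eq:Bb}
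B\ge C_0\|\truth\|_{\dot H^{2\beta}}\,h^{(2\beta-2\alpha)\wedge0},\qquad
b\ge C_0\|\truth\|_{\dot H^{2\beta}}\,h^{(2\beta-\frac12)\wedge\frac32},
\end{equation}
then, for each $T\ge1$ and each algorithm, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
r_T^{\UCB}\lesssim\cR_T(B,b),\qquad
r_T^{\TS}\lesssim\cR_T(B,b)\sqrt{\log(1/h)}+\|\truth\|_{\dot H^{2\beta}}\frac{\log(2/\delta)}{T}.
\end{equation}
In particular, let $\alpha,\beta>\frac12$ and $T\ge2$, and let $B$ and $b$ be sufficiently large fixed multiples of $\|\truth\|_{\dot H^{2\beta}}h^{(2\beta-2\alpha)\wedge0}$ and $h^{(2\beta-1)\wedge\frac32}$. Then the bounds of \cite[Theorem 3.4]{LSY} hold:
\[
r_T^{\UCB}=O(Q_T),\qquad r_T^{\TS}=O\bigl(Q_T\log(T^2/h)\bigr),
\]
where
\[
Q_T=T^{-\frac{4\alpha-3}{8\alpha-2}}\log T+T^{-\frac{2\alpha-1}{4\alpha-1}}h^{(2\beta-2\alpha)\wedge0}\sqrt{\log T}+h^{(2\beta-1)\wedge\frac32}T^{\frac1{8\alpha-2}}.
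\]
If $\alpha=\beta$, the middle term of $Q_T$ may be omitted.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:approx} and \eqref{eq:Bb}, we have $\|f_h\|_{\cH_k}\le B$ and $\|\truth-f_h\|_\infty\le b$. Apply Theorem \ref{thm:abstract} with $f=f_h$ and $N=N_h\lesssim h^{-1}$. A piecewise affine function attains its maximum at a node, so all the gaps $\Delta_t$ vanish. Lemma \ref{lem:gain} gives $\overline{k}\lesssim1$ and $G_T\lesssim T^{1/(4\alpha)}$, whence $b+\rho\lesssim\cR_T(B,b)$. The same lemma, for the exact kernel of order $\beta$, gives $\|\truth\|_\infty\lesssim\|\truth\|_{\dot H^{2\beta}}$. This proves \eqref{eq:main}.

The parameters in the second assertion satisfy \eqref{eq:Bb}. Replacing $4\alpha$ by $4\alpha-1$ in \eqref{eq:rate} raises the three exponents of $T$ to exactly those in $Q_T$. Hence $\cR_T(B,b)+T^{-1}=O(Q_T)$. When $\alpha=\beta$, the first term of $Q_T$ dominates the second.
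\end{proof}

\begin{remark}\label{rem:misprint}
In \cite[Theorem 3.4]{LSY}, the exponent of $h$ is printed as $(2\beta-2\alpha)\wedge0$ in the regret bounds but as $(2\beta-2\alpha)\vee0$ in the choice of $B$. The latter is a misprint: $B$ has to bound the RKHS norm of an approximant of $\truth$, and so cannot tend to zero with $h$.

Read literally, the statement would fail. Take a circle of length $2\pi$ with an even number of equal cells, $\truth(x)=2-\cos x$, $R=0$ and $\frac34<\alpha<\beta$. By symmetry $k(x,x)$ has the same value $q\lesssim1$ at all nodes, so IGP-UCB may begin at $x_1=0$. After $n$ queries at $0$, its acquisition function at a node $x$ is
\[
pu+c_{n+1}\sqrt{q-pu^2},\qquad u=k(x,0)\in[-q,q],\quad p=\frac{n}{nq+\lambda}.
\]
This increases with $u$ if $c_{n+1}^2\,q(nq+\lambda)<\lambda$. With the printed exponent, $c_{n+1}\to0$ as $h\to0$. Thus, for every $T$ and all small $h$, all $T$ queries may be at $0$, and the regret is $2$. But $Q_T\to0$ if first $h\to0$ and then $T\to\infty$.
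\end{remark}

\section{Conclusions}\label{sec:conclusions}

This paper has derived the regret bounds of \cite{LSY} without spectral approximation theory and without a separate regret analysis for Thompson sampling. The shorter route also loses less. The leading term of the finite element bound now has the same order as for the exact kernel, and it tends to zero for every $\alpha>\frac12$, whereas the first term of $Q_T$ does so only for $\alpha>\frac34$. For $\alpha=1$, it improves from $T^{-1/6}\log T$ to $T^{-1/4}$.

Because it discards rounds, our argument does not bound the cumulative regret of GP-TS. The proof in \cite{LSY} passes through such a bound, although its theorems concern simple regret only.

\appendix

\section{One Regret Bound for Misspecified IGP-UCB and GP-TS}\label{app:regret}

In this appendix $k(x,x')=\phi(x)^\top\phi(x')$ for a continuous map $\phi$ from $\Gamma$ to a Euclidean space or to $\ell^2$. For the kernels of Lemma \ref{lem:gain}, take $\phi(x)=(\sqrt{w_i}\,\psi_i(x))_i$.

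\begin{theorem}\label{thm:abstract}
Suppose that $f\in\cH_k$ satisfies $\|f\|_{\cH_k}\le B$ and $\|\truth-f\|_\infty\le b$. For GP-TS, suppose also that $|D_t|\le N$ for $t\le T$. Put $\Delta_t=\max_\Gamma f-\max_{D_t}f$, $\Delta=\sum_{t\le T}\Delta_t$, and
\[
\rho=\Bigl(B+R\sqrt{G_T+2+2\log(2/\delta)}+b\sqrt T\Bigr)\sqrt{3(1+\overline{k})G_T/T}.
\]
Then, for each algorithm, with probability at least $1-\delta$,
\begin{align*}
r_T^{\UCB}&\le2b+2\rho+\Delta/T,\\
r_T^{\TS}&\le2b+5\bigl(1+\sqrt{2\log(20N)}\bigr)\rho+\bigl(20\Delta+140\|\truth\|_\infty\log(2/\delta)\bigr)/T.
\end{align*}
\end{theorem}

\begin{proof}
Let $z_t$ maximize $f$ on $D_t$. Put $\omega=1$ for IGP-UCB and $\omega=\sqrt{2\log(20N)}$ for GP-TS. Call round $t$ \emph{good} if
\[
\acq_t(z_t)\ge\mu_{t-1}(z_t)+c_t\sigma_{t-1}(z_t)
\qquad\text{and}\qquad
\acq_t\le\mu_{t-1}+\omega c_t\sigma_{t-1}\ \text{ on }D_t.
\]
Let $J$ be the set of good rounds $t\le T$. On the event of Lemma \ref{lem:standard}(i) below, every $t\in J$ satisfies
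\[
f(z_t)\le\acq_t(z_t)\le\acq_t(x_t)\le f(x_t)+(1+\omega)c_t\sigma_{t-1}(x_t),
\]
and therefore $r_T\le2b+\Delta_t+(1+\omega)c_t\sigma_{t-1}(x_t)$. By \eqref{eq:gammaG}, $c_t$ is at most the first factor of $\rho$. If $J$ is nonempty, averaging over $J$ and using Cauchy--Schwarz with Lemma \ref{lem:standard}(ii) gives
\begin{equation}\label{eq:good}
r_T\le2b+(1+\omega)\rho\sqrt{T/|J|}+\Delta/|J|.
\end{equation}
For IGP-UCB every round is good, which proves the first bound.

For GP-TS, conditionally on the earlier rounds, round $t$ is good with probability at least
\[
\Prob\{\mathcal{N}(0,1)\ge1\}-Ne^{-\omega^2/2}\ge0.15-0.05=0.1.
\]
Hence $\E\,2^{-|J|}\le(1-\frac1{20})^T$, and Markov's inequality gives $\Prob\{|J|\le T/20\}\le(2/e)^{T/20}\le e^{-T/70}$. If $T\ge70\log(2/\delta)$, this is at most $\delta/2$, and the second bound follows from \eqref{eq:good}. For smaller $T$ it follows from $r_T\le2\|\truth\|_\infty$.
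\end{proof}

It remains to prove the two standard facts used above, which are due to \cite{APS,BoK,CG,SKKS}.

\begin{lemma}\label{lem:standard}
Under the assumptions of Theorem \ref{thm:abstract}:
\begin{enumerate}
\item[(i)] with probability at least $1-\eta$, we have $|\mu_{t-1}-f|\le c_t\sigma_{t-1}$ on $\Gamma$ for all $t\ge1$;
\item[(ii)] $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le3(1+\overline{k})G_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M_t=\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$ and $S_t=\sum_{s\le t}\varepsilon_s\phi(x_s)$, so that $\det(I+M_t)=\det(I+K_t)$. Fix $x$ and $t$, and let $v=(\lambda I+M_{t-1})^{-1}\phi(x)$. Apply the identity $\Phi^\top(\Phi\Phi^\top+\lambda I)^{-1}=(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top$ to the matrix $\Phi$ with rows $\phi(x_s)^\top$, $s<t$. It gives
\begin{equation}\label{eq:feature}
\mu_{t-1}(x)=\sum_{s<t}y_s\,v^\top\phi(x_s),\qquad
\frac{\sigma_{t-1}^2(x)}{\lambda}=v^\top\phi(x)=\lambda|v|^2+\sum_{s<t}\bigl(v^\top\phi(x_s)\bigr)^2.
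\end{equation}

(i) Suppose $R>0$. Let $g(x)=\sum_i\xi_i\phi_i(x)$, where the $\xi_i$ are standard Gaussians independent of each other and of everything else, and set $g(x)=0$ where the series diverges. For fixed $\xi$, the process $\exp\sum_{s\le t}\bigl(\varepsilon_sg(x_s)/R-g(x_s)^2/2\bigr)$ is a nonnegative supermartingale starting at $1$. So is its average over $\xi$. That average is a Gaussian integral on the span of $\phi(x_1),\dots,\phi(x_t)$, and it equals
\[
\det(I+M_t)^{-1/2}\exp\bigl(S_t^\top(I+M_t)^{-1}S_t/(2R^2)\bigr).
\]
By the maximal inequality for nonnegative supermartingales, with probability at least $1-\eta$,
\begin{equation}\label{eq:mixture}
S_t^\top(I+M_t)^{-1}S_t\le R^2\bigl(G_t+2\log(1/\eta)\bigr)\qquad\text{for all }t\ge0.
\end{equation}
If $R=0$, then $S_t=0$ and \eqref{eq:mixture} is trivial. Now write $f=\theta^\top\phi$ with $|\theta|\le B$. Since $\phi(x)=(\lambda I+M_{t-1})v$,
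\[
\mu_{t-1}(x)-f(x)=-\lambda v^\top\theta+v^\top S_{t-1}+\sum_{s<t}(\truth-f)(x_s)\,v^\top\phi(x_s).
\]
By \eqref{eq:feature} and $\lambda\ge1$, each of $\lambda^2|v|^2$, $v^\top(I+M_{t-1})v$ and $\lambda\sum_{s<t}(v^\top\phi(x_s))^2$ is at most $\sigma_{t-1}^2(x)$. Cauchy--Schwarz and \eqref{eq:mixture} therefore bound the three terms by $\sigma_{t-1}(x)$ times
\[
B,\qquad R\sqrt{G_{t-1}+2\log(1/\eta)},\qquad b\sqrt{(t-1)/\lambda},
\]
respectively. By \eqref{eq:gammaG}, these add up to at most $c_t$.

(ii) Let $u_t=\phi(x_t)^\top(I+M_{t-1})^{-1}\phi(x_t)\le\overline{k}$. From \eqref{eq:feature} and $1\le\lambda\le3$,
\[
\sigma_{t-1}^2(x_t)\le3u_t\le3(1+\overline{k})\log(1+u_t).
\]
Since $1+u_t=\det(I+M_t)/\det(I+M_{t-1})$, the logarithms sum to at most $G_T$.
\end{proof}

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
If $u\in H^1(\Gamma)$ and $x,y$ lie on the same edge, then $u(x)^2\le u(y)^2+2\|u\|\|u'\|$. Averaging over $y$ gives the Sobolev inequality $\|u\|_\infty^2\lesssim\|u\|\|u\|_a$.

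Suppose first that the family is finite. Fix $x\in\Gamma$ and $s>0$, and take $u=\sum_{\lambda_i\le s^2}\psi_i(x)\psi_i$. By \eqref{eq:orth}, $u(x)=\|u\|^2$ and $\|u\|_a\le s\|u\|$. Thus $u(x)^2\lesssim s\,u(x)$, that is,
\begin{equation}\label{eq:spectral}
\sum_{\lambda_i\le s^2}\psi_i(x)^2\lesssim s.
\end{equation}
Given points $x_1,\dots,x_n$, let $p_i=\frac1n\sum_j\psi_i(x_j)^2$. Adding the integral of \eqref{eq:spectral} over $\Gamma$ to its average over the $x_j$ yields $\sum_{\lambda_i\le s^2}(1+p_i)\lesssim s$.

We have $K_n=\Phi\Phi^\top$ with $\Phi_{ji}=\sqrt{w_i}\,\psi_i(x_j)$. The inequalities of Hadamard and Bernoulli give
\[
\det(I+K_n)=\det(I+\Phi^\top\Phi)\le\prod_i(1+nw_ip_i)\le\prod_i(1+nw_i)^{1+p_i}.
\]
With $F(s)=\log(1+nWs^{-4\alpha})$, we have $\log(1+nw_i)\le F(\sqrt{\lambda_i})=\int_{\sqrt{\lambda_i}}^\infty|F'(s)|\,ds$. Therefore
\[
\log\det(I+K_n)\le\int_0^\infty|F'(s)|\sum_{\lambda_i\le s^2}(1+p_i)\,ds
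\lesssim\int_0^\infty s|F'(s)|\,ds
=(nW)^{\frac1{4\alpha}}\int_0^\infty\frac{4\alpha\,dr}{1+r^{4\alpha}}.
\]
The last integral is finite because $4\alpha>1$. This bounds $G_n$, and the case $n=1$ bounds $\overline{k}$.

For an infinite family, the bound on $\overline{k}$ with an exponent $\alpha'\in(\frac14,\alpha)$ shows that $\sum_i\lambda_i^{-2\alpha'}\psi_i(x)^2$ is bounded on $\Gamma$. Since $\lambda_i^{2\alpha'}w_i\to0$, the series for $k$ converges uniformly, and both bounds pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Put $g=\cL^\beta\truth$. Then $\|\cL_h^\alpha f_h\|\le\max_i\lambda_{h,i}^{\alpha-\beta}\|g\|$, so the first bound follows from \eqref{eq:inverse}.

For the second, let $A=\cL^{-1}$ and $A_h=\cL_h^{-1}P_h$. Both are self-adjoint on $L^2(\Gamma)$ with spectrum in $[0,\kappa^{-2}]$, and $\truth-f_h=(A^\beta-A_h^\beta)g$. Given $\zeta\in L^2(\Gamma)$, let $u=A\zeta$, so that $\|u''\|=\|\kappa^2u-\zeta\|\le2\|\zeta\|$. Let $e$ be the difference between $u$ and its nodal interpolant. On each cell both $e$ and $e'$ have a zero, so $\|e\|\le h\|e'\|\le h^2\|u''\|$. Since $A_h\zeta$ is the $a$-orthogonal projection of $u$ onto $V_h$,
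\[
\langle\zeta,(A-A_h)\zeta\rangle=a(u,u-A_h\zeta)=\|u-A_h\zeta\|_a^2\le\|e\|_a^2\lesssim h^2\|\zeta\|^2.
\]
Thus $\|A-A_h\|\lesssim h^2$.

The contractions $X=I-\kappa^2A$ and $Y=I-\kappa^2A_h$ satisfy $\|X^j-Y^j\|\le2\wedge j\|X-Y\|$. The binomial series for $(1-z)^\beta$ has coefficients $\bigl|\binom\beta j\bigr|\lesssim j^{-1-\beta}$, so it converges absolutely on $[0,1]$. Evaluating it at $X$ and at $Y$ gives, for $\beta\ne1$,
\[
\|A^\beta-A_h^\beta\|\lesssim\sum_{j\ge1}j^{-1-\beta}\,(1\wedge jh^2)\lesssim h^{2\beta\wedge2},
\]
where the sum is split at $j=h^{-2}$. The case $\beta=1$ was proved above. Hence $\|\truth-f_h\|\lesssim h^{2\beta\wedge2}\|g\|$.

Finally, bisect every cell. This preserves the quasi-uniformity constant, and $f_{h/2}-f_h\in V_{h/2}$. So \eqref{eq:inverse} gives
\[
\|f_{h/2}-f_h\|_\infty\lesssim h^{-1/2}\|f_{h/2}-f_h\|\lesssim h^{(2\beta-\frac12)\wedge\frac32}\|g\|.
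\]
The exponent is positive, so under repeated bisection these bounds form a convergent geometric series. The functions $f_{h/2^j}$ therefore converge uniformly to their $L^2$ limit $\truth$, and summing the series proves the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rational}]
We argue as in \cite[Appendix B]{BK}. Let $E_m$ be the least uniform error in approximating $z^\nu$ on $[0,1]$ by a quotient of polynomials of degree at most $m$. Stahl's theorem \cite{Stahl} states that
\[
\lim_{m\to\infty}e^{2\pi\sqrt{\nu m}}E_m=4^{1+\nu}|\sin\pi\nu|.
\]
So $\widehat s_{[0,1]}$ has error $\lesssim e^{-2\pi\sqrt{\nu m}}$. By dilation the same holds for $\widehat s_{J_h}$, because $J_h\subset[0,\kappa^{-2}]$.

Let $\widehat s$ be the approximant in the definition of $s_h$. Put $y=1/\lambda_{h,i}$ if $\alpha>1$, and $y=\lambda_{h,i}/\Lambda$ if $\alpha<1$. In both cases $y\gtrsim h^2$ by \eqref{eq:inverse}, and \eqref{eq:order} gives
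\[
\bigl|\lambda_{h,i}^\alpha s_h(\lambda_{h,i}^{-1})-1\bigr|=y^{-\nu}\,|\widehat s(y)-y^\nu|\lesssim h^{-2\nu}e^{-2\pi\sqrt{\nu m}}\le h^{2C_1-2}.
\]
As $h\le\frac12$, the left side is at most $\frac12$ once $C_1$ is large. This gives \eqref{eq:femkernel}.
\end{proof}

\end{document}
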